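# A Two-Sided Bound and a Separation-Free Bound for the Superlinear Convergence of MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract** Two a-posteriori bounds are proved for MINRES applied, in exact arithmetic, to a symmetric nonsingular system. They improve on a theorem of Simoncini and Szyld, which bounds the residual by that of a deflated process times a factor $F_m$ formed from eigenvalues and harmonic Ritz values. The first bound is two-sided: once an interval around zero contains as many harmonic Ritz values as distinct eigenvalues, a single process with these eigenvalues removed determines all later residual norms within a factor $\sqrt{F_m}$. The second bound gives the convergence rate of any finite union of compact intervals $\Sigma$ not containing zero, and it needs neither a pairing nor a separation of eigenvalues and harmonic Ritz values. Among bounds that use only $\Sigma$, the eigenvalues outside $\Sigma$ and the current harmonic Ritz values, its constant is asymptotically the best possible if $\Sigma$ is one interval, and the best possible up to a factor depending only on $\Sigma$ otherwise.

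## 1 Introduction

Consider a linear system

$$Ax=b, \tag{1}$$

with $A$ real, symmetric, nonsingular and possibly indefinite. When (1) is solved by the MINRES method of Paige and Saunders [15], the convergence often accelerates after an initial phase. Simoncini and Szyld [19] quantified this effect, following the analysis of Conjugate Gradients (CG) by van der Sluis and van der Vorst [22]. They proved that $\|r_{m+j}\|\le F_m\|\bar r_j\|$, where $\bar r_j$ is the residual of a process restarted at step $m$ with an eigencomponent removed. The factor $F_m$ is close to one when a harmonic Ritz value is close to the removed eigenvalue.

This estimate has three limitations. It has no converse, the factor $F_m$ blows up when the harmonic Ritz value passes near another eigenvalue, and each removed eigenvalue needs a harmonic Ritz value of its own.

Theorem 1 below deals with the first limitation. It contains the bound of [19] and adds a lower bound. The lower bound holds at all later steps if the removed eigenvalues are those in an interval around zero that contains equally many harmonic Ritz values.

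Our main result, Theorem 2, removes the other two limitations from the resulting estimate of the convergence rate. For every finite union $\Sigma\not\ni0$ of nondegenerate compact intervals, with asymptotic convergence factor $\rho$, it gives

$$\|r_{m+j}\|\le 2e^{D_m}\rho^{\,j}\,\|r_m\|,\qquad j\ge0 .$$

Here $D_m$ is an explicit sum of values of the Green's function of $\Sigma$, and it stays bounded wherever the harmonic Ritz values lie. Theorem 3 shows that, for prescribed harmonic Ritz values and prescribed eigenvalues outside $\Sigma$, the constant $2e^{D_m}$ is the exact worst case as $j\to\infty$ if $\Sigma$ is an interval. In general it is exact up to a factor depending only on $\Sigma$.

Section 2 collects properties of harmonic Ritz values, and Section 3 recalls earlier bounds. The new bounds are proved in Sections 4 and 5. Section 6 treats sharpness and gives two examples.

All statements refer to exact arithmetic and to the Euclidean norm.

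## 2 Notation and preliminaries

Let $\Lambda$ be the set of distinct eigenvalues of $A$. We write the initial residual as $r_0=\sum_{\lambda\in\Lambda}\gamma_\lambda v_\lambda$, with unit eigenvectors $v_\lambda$. Let $\mathcal K_m=\mathrm{span}\{r_0,\dots,A^{m-1}r_0\}$, and let $\mathcal P_m$ be the set of real polynomials $p$ of degree at most $m$ with $p(0)=1$. The MINRES residual $r_m=p_m(A)r_0$ minimizes $\|p(A)r_0\|$ over $\mathcal P_m$. Equivalently, $r_m\perp A\mathcal K_m$.

Throughout, $m$ is a step with $r_m\neq0$, so that $p_m$ is unique. The *harmonic Ritz values* $\theta_i$ at step $m$ are defined by

$$p_m(t)=\prod_{i=1}^m(1-t/\theta_i).$$

We allow $\theta_i=\infty$, and regard $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle. The reciprocals $\eta_i=1/\theta_i$ are the Ritz values of $A^{-1}$ with respect to $A\mathcal K_m$ [13], [14]. These spaces are nested. Hence the $i$th largest of the reciprocals is nondecreasing in $m$, and the $i$th smallest is nonincreasing.

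The proofs are simplest in the variable $y=1/t$. The map $p\mapsto y^Np(1/y)$ is a bijection from $\mathcal P_N$ onto the real monic polynomials of degree $N$. We set

$$\Theta(y)=y^mp_m(1/y)=\prod_{i=1}^m(y-\eta_i),$$

and let $\nu$ be the measure with mass $\gamma_\lambda^2p_m(\lambda)^2$ at $1/\lambda$, $\lambda\in\Lambda$. Its total mass is $\|r_m\|^2$, and it has no mass at the zeros of $\Theta$.

**Lemma 1.** *(a) For every polynomial $L$ of degree less than $m$,*

$$\int \frac{L}{\Theta}\,d\nu=0. \tag{2}$$

*(b) The zeros of $\Theta$ are real and simple. Each of the $m+1$ open intervals into which they divide $\mathbb R$ meets the support of $\nu$.*

*(c) Let $\Theta_0$ be a monic factor of $\Theta$ of degree $k$, with $\Theta_0(1/\lambda)\ne0$ for all $\lambda\in\Lambda$. For all real monic $\Xi$ of degree $k$ and $P$ of degree $k+j$,*

$$\int\frac{\Xi}{\Theta_0}\,d\nu=\|r_m\|^2,\qquad \|r_{m+j}\|^2\le\int\frac{P^2}{y^{2j}\Theta_0^2}\,d\nu . \tag{3}$$

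*If $\Theta_0=\Theta$, equality holds for the best $P$.*

*(d) Conversely, let $\Theta$ be real and monic of degree $m$. Let $\nu\ne0$ be a finitely supported positive measure on $\mathbb R$, with no mass at $0$ or at the zeros of $\Theta$, that satisfies (2). Then $\Theta$ and $\nu$ arise as above from a diagonal matrix whose eigenvalues are the reciprocals of the support points.*

*Proof.* Let $\mu$ have mass $\gamma_\lambda^2\lambda^{2m}$ at $1/\lambda$, so that $\nu=\Theta^2\mu$. We have $r_m=A^m\Theta(A^{-1})r_0$, and $A\mathcal K_m$ consists of the vectors $A^mL(A^{-1})r_0$ with $\deg L<m$. Thus $r_m\perp A\mathcal K_m$ means $\int L\Theta\,d\mu=0$, which is (2).

In particular, $\Theta$ is the $m$th orthogonal polynomial of a positive measure with more than $m$ support points, so its zeros are real and simple. For zeros $\eta\neq\eta'$, take $L/\Theta=1/(y-\eta)$ and $L/\Theta=1/((y-\eta)(y-\eta'))$ in (2). Both functions must take both signs on the support of $\nu$, which gives (b).

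The identity in (3) is (2) with $L=(\Xi-\Theta_0)\Theta/\Theta_0$. The last integral in (3) equals $\|p(A)r_0\|^2$, where $p\in\mathcal P_{m+j}$ corresponds to $P\Theta/\Theta_0$. This gives (c).

For (d), give the eigenvalue $1/y$ the weight $\gamma^2=\nu(\{y\})\,y^{2m}/\Theta(y)^2$. Then (2) is the orthogonality condition that characterizes $p_m$. $\square$

We shall use the following consequence of (b). Suppose that exactly $\ell$ reciprocal eigenvalues $y_i$, and at least $\ell$ zeros of $\Theta$, lie outside an interval $[\alpha,\beta]$. Then exactly $\ell$ zeros lie outside it, and every such $y_i$ is in the support of $\nu$. The points to the right of $\beta$ can be numbered so that

$$\beta<\eta_1<y_1<\eta_2<y_2<\cdots, \tag{4}$$

with equally many $\eta_i$ and $y_i$. The mirror image of (4) holds to the left of $\alpha$.

## 3 Known bounds

Let $\Sigma\not\ni0$ be a finite union of nondegenerate compact real intervals. Let $g$ be the Green's function of $\overline{\mathbb C}\setminus\Sigma$ with pole at $0$, extended by zero to $\Sigma$. The asymptotic convergence factor of $\Sigma$ is $\rho=e^{-g(\infty)}$; see [9].

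Let $\tau$ be the sum of the maxima of $g$ over the components of $\overline{\mathbb R}\setminus\Sigma$ that do not contain $0$. Thus $\tau=0$ if $\Sigma$ is one interval. For $\Sigma=[-d,-c]\cup[c,d]$ with $0<c<d$, and real $t\notin\Sigma$,

$$e^{g(t)}=\frac{h(t)}{|t|\sqrt{d^2-c^2}},\qquad h(t)=c\sqrt{|d^2-t^2|}+d\sqrt{|c^2-t^2|},\qquad e^{-\tau}=\rho=\sqrt{\frac{d-c}{d+c}} . \tag{5}$$

For $E_j(\Sigma)=\min_{p\in\mathcal P_j}\max_\Sigma|p|$, Christiansen, Simon and Zinchenko [7] proved that

$$E_j(\Sigma)\le \frac{e^\tau}{\cosh (j\,g(\infty))}\le 2e^\tau\rho^{\,j}. \tag{6}$$

Weighted and rational versions of this extremal problem are studied in [8] and [11].

Eigenvalues outside $\Sigma$ are classically handled by prescribing them as roots of the polynomial [1], [12]. Potential theory is applied to the superlinear convergence of CG in [2], [3]. Recently, Dukes and Zinchenko [10] gave upper and lower bounds for sets with isolated points, which enter through the sum of their values of $g$. For an interval $\Sigma$ and a finite set $S$ they obtain $E_j(\Sigma\cup S)\rho^{-j}\to2\exp\sum_{\lambda\in S}g(\lambda)$. All these estimates are *a priori*: they take no account of what the iteration has achieved by step $m$.

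We now state the *a-posteriori* bound of [19]. Let $S=\{\lambda_1,\dots,\lambda_\ell\}$ be a proper subset of $\Lambda$. Let $\theta_1,\dots,\theta_\ell$ be $\ell$ of the harmonic Ritz values at step $m$, none of them in $\Lambda\setminus S$. Put

$$f_m(t)=\prod_{i=1}^\ell\frac{1-t/\lambda_i}{1-t/\theta_i},\qquad F_m=\max_{\lambda\in\Lambda\setminus S}|f_m(\lambda)| .$$

Let $\bar r_0$ be $r_m$ with its components in the eigenspaces of $S$ deleted, and let $\bar r_j$ be the $j$th MINRES residual for the initial residual $\bar r_0$. Then

$$\|r_{m+j}\|\le F_m\|\bar r_j\| . \tag{7}$$

This is [19, Theorem 1] for $\ell=1$, and the extension to groups of eigenvalues is noted there. If $\Lambda\setminus S\subset\Sigma$, then (6) turns (7) into the rate estimate

$$\|r_{m+j}\|\le 2e^\tau F_m\,\rho^{\,j}\,\|\bar r_0\| . \tag{8}$$

Related comparison results are given in [21], [22] for CG, in [4], [23] for GMRES, and in [17] for block CG. The bounds in [18] use different data, namely angles between subspaces. We refer to [5] for a recent discussion of these phenomena.

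Inequality (7) cannot be reversed with any constant. Indeed, suppose that $\ell=1$, $m\ge2$, and $r_m$ has a nonzero component for each of $n$ distinct eigenvalues. For $j=n-m$ we then have $r_{m+j}=0$ but $\bar r_j\ne0$.

## 4 A two-sided a-posteriori bound

The converse of (7) fails because the comparison process is restarted. We therefore compare with the MINRES residuals $\hat r_j$ generated by

$$\hat r_0=\pi(A)r_0,\qquad \pi(t)=\prod_{i=1}^\ell(1-t/\lambda_i).$$

This process also has no components in the eigenspaces of $S$, and it does not depend on $m$. The upper bounds in the next theorem come from the argument of [19], [22]. The lower bounds are what we add.

**Theorem 1.** *Let $S$, $\theta_1,\dots,\theta_\ell$, $F_m$ and $\bar r_j$ be as in (7).*

*(a) For all $j\ge0$, $\ \|r_{m+j}\|\le\|\hat r_{m+j-\ell}\|\le F_m\|\bar r_j\|$.*

*(b) If $f_m>0$ on $\Lambda\setminus S$, then $\|r_m\|\ge F_m^{-1/2}\|\hat r_{m-\ell}\|$.*

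*(c) Let $[\alpha,\beta]$ be the smallest interval containing the reciprocals of $\Lambda\setminus S$. If $1/\lambda_i$ and $1/\theta_i$ lie outside $[\alpha,\beta]$ for $i=1,\dots,\ell$, then*

$$F_m^{-1/2}\,\|\hat r_{m+j-\ell}\|\le\|r_{m+j}\|\le\|\hat r_{m+j-\ell}\|\qquad\text{for all } j\ge0. \tag{9}$$

*Proof.* (a) The first inequality holds because $\pi q\in\mathcal P_{m+j}$ for every $q\in\mathcal P_{m+j-\ell}$. The polynomial $\phi=f_mp_m$ is $\pi$ times an element of $\mathcal P_{m-\ell}$. Writing $\bar r_j=\bar q_j(A)\bar r_0$, we get

$$\|\hat r_{m+j-\ell}\|^2\le\|\bar q_j(A)\phi(A)r_0\|^2=\sum_{\lambda\notin S}f_m(\lambda)^2\,\bar q_j(\lambda)^2p_m(\lambda)^2\gamma_\lambda^2\le F_m^2\|\bar r_j\|^2 .$$

(b) The vector $\phi(A)r_0-r_m$ lies in $A\mathcal K_m$, so it is orthogonal to $r_m$. Therefore

$$\|r_m\|^2=r_m^T\phi(A)r_0=\sum_{\lambda\notin S}f_m(\lambda)\,p_m(\lambda)^2\gamma_\lambda^2 . \tag{10}$$

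Since $f_m^2\le F_mf_m$ on $\Lambda\setminus S$, it follows that $\|\hat r_{m-\ell}\|^2\le\|\phi(A)r_0\|^2\le F_m\|r_m\|^2$.

(c) The points $y_i=1/\lambda_i$ and $\eta_i=1/\theta_i$ interlace as in (4), and $\gamma_{\lambda_i}\ne0$ for all $i$. Let $N=m+j$. If $r_N=0$, a residual polynomial for step $N$ vanishes on $S$, and hence $\hat r_{N-\ell}=0$.

Now let $r_N\ne0$. The extreme Ritz values of $A^{-1}$ move outward between steps $m$ and $N$. Hence (4) also holds at step $N$, with $\eta_i^{(N)}$ between $\eta_i$ and $y_i$. For $y\in[\alpha,\beta]$,

$$0<\frac{y-y_i}{y-\eta_i^{(N)}}\le\frac{y-y_i}{y-\eta_i}.$$

Taking products at $y=1/\lambda$ gives $0<f_N\le f_m$ on $\Lambda\setminus S$. Thus $F_N\le F_m$, and part (b) at step $N$ completes the proof. $\square$

The hypothesis of (c) holds if $S$ consists of the eigenvalues in an open interval around zero that also contains $\theta_1,\dots,\theta_\ell$. If the remaining eigenvalues have one sign, it also admits the eigenvalues farthest from zero.

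Under this hypothesis, the MINRES convergence curve from step $m$ on coincides with that of $\hat r_j$, shifted by $\ell$ steps, to within the factor $\sqrt{F_m}$. The factor cannot be reduced. If $\Lambda\setminus S$ is a single point, $m=\ell$ and $j=0$, then $\phi=\pi$, and (10) gives equality on the left of (9).

We also record that (10) always implies

$$\sqrt{F_m}\,\|r_m\|\le F_m\|\bar r_0\| . \tag{11}$$

## 5 A separation-free a-posteriori bound

We now improve the rate estimate (8). Let $\Sigma$ be any set as in Section 3. Nothing is assumed about the number or position of the eigenvalues and harmonic Ritz values outside $\Sigma$.

Let $\Lambda_m$ be the set of eigenvalues that are not harmonic Ritz values at step $m$; barring an exact coincidence, $\Lambda_m=\Lambda$. The *cells* are the components of $\overline{\mathbb R}\setminus(\Sigma\cup\Lambda_m)$ other than the one containing $0$. By Lemma 1(b), a cell contains at most one harmonic Ritz value, and the component of $0$ contains none.

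A cell $I$ is *occupied* if it contains a harmonic Ritz value $\theta_I\notin\Lambda$, and *empty* otherwise. With $g_I=\sup_Ig$, we define

$$D_m=\sum_{I\ \mathrm{empty}}g_I+\frac12\sum_{I\ \mathrm{occupied}}\bigl(g_I-g(\theta_I)\bigr). \tag{12}$$

**Theorem 2.** *Let $A$ be symmetric and nonsingular, and let $r_m\neq0$. Let $\Sigma\not\ni0$ be a finite union of nondegenerate compact intervals. If $j\,g(\infty)\ge D_m$, then*

$$\|r_{m+j}\|\le\frac{\|r_m\|}{\cosh\bigl(j\,g(\infty)-D_m\bigr)} . \tag{13}$$

*For all $j\ge0$,*

$$\|r_{m+j}\|\le2e^{D_m}\rho^{\,j}\,\|r_m\| . \tag{14}$$

For the proof we pass to the variable $y=1/t$. Let $K$ and $Y$ be the images of $\Sigma$ and $\Sigma\cup\Lambda_m$. They are compact and do not contain $0$. The cells become the bounded components of $\mathbb R\setminus Y$, and we keep their names.

The function $G(z)=g(1/z)$ is the Green's function of $\overline{\mathbb C}\setminus K$ with pole at infinity. It is continuous on $\mathbb C$, zero on $K$ and positive elsewhere. With $\omega$ the equilibrium measure of $K$,

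$$G(z)=\int\log|z-y|\,d\omega(y)-\log\mathrm{cap}\,K,\qquad z\in\mathbb C; \tag{15}$$

see [16, Ch. 3–5]. For a polynomial $Q$, we write $G[Q]$ for the sum of $G$ over the zeros of $Q$, counted with multiplicity. Let $d\sigma=ds/(\pi\sqrt{s(1-s)})$ be the arcsine distribution on $(0,1)$.

**Lemma 2.** *Let $P$ and $W$ be real monic polynomials of degrees $N$ and $2N$, and let $0<M\le1$. Suppose that $W>0$ and $P^2\le M^2W$ on $K$. Then, with $H_s=P^2-sM^2W$,*

$$2\operatorname{arccosh}\frac1M=G[W]-\int_0^1G[H_s]\,d\sigma(s).$$

*Proof.* Let $R=P^2/(M^2W)$, so that $R-s=H_s/(M^2W)$. For $0<s<1$, the polynomial $H_s$ has degree $2N$ and leading coefficient $1-sM^2$. By (15),

$$\int\log|R-s|\,d\omega=\log(M^{-2}-s)+G[H_s]-G[W].$$

We integrate this identity with respect to $\sigma$. The potential $\int\log|u-s|\,d\sigma(s)$ equals $-\log4$ for $0\le u\le1$, and $-\log4+2\operatorname{arccosh}\sqrt u$ for $u\ge1$. On $K$ we have $0\le R\le1$, so $\log|R-s|\le0$ and the order of integration may be exchanged. The left side gives $-\log4$, and the first term on the right gives $-\log4+2\operatorname{arccosh}(1/M)$. $\square$

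We shall count the zeros of $H_s$ cell by cell, which adapts the method behind (6) in [7]. The additional ingredient is the polynomial $\Xi$ in (3). It can be chosen freely, and we select it by a fixed point argument.

*Proof of Theorem 2.* The case $j=0$ is trivial, so let $j\ge1$. Let $I_1,\dots,I_k$ be the occupied cells, and let $\eta_i\in I_i$ be the corresponding zeros of $\Theta$. Put $\Theta_0=\prod_{i\le k}(y-\eta_i)$ and $N=k+j$.

*Step 1: a family of Chebyshev problems.* Take $\varepsilon>0$ smaller than the distance of every $\eta_i$, $i\le k$, from $Y$. Let $J_i$ be the closed interval of points of $I_i$ at distance at least $\varepsilon$ from $Y$. For $\xi\in J=J_1\times\dots\times J_k$, put

$$\Xi_\xi=\prod_{i\le k}(y-\xi_i),\qquad W_\xi=y^{2j}\,\Theta_0\,\Xi_\xi .$$

Then $W_\xi>0$ on $Y$. On $\mathbb R$, the polynomial $W_\xi$ can be negative only strictly between some $\eta_i$ and $\xi_i$.

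Let $P_\xi$ be the real monic polynomial of degree $N$ that minimizes $\max_Y|P|/\sqrt{W_\xi}$, and let $M_\xi>0$ be the minimum. By the alternation theorem [6, Ch. 3], $P_\xi$ is unique, and $P_\xi/\sqrt{W_\xi}$ takes the values $\pm M_\xi$ with alternating signs at points $a_0<\dots<a_N$ of $Y$.

Hence $P_\xi$ has exactly one zero $u_l$ in each interval $(a_{l-1},a_l)$. A cell meets at most one of these intervals, so it contains at most one zero of $P_\xi$.

The polynomials $P_\xi$, $\xi\in J$, are bounded. Every limit point of $P_{\xi'}$ as $\xi'\to\xi$ is a minimizer for $\xi$. By uniqueness, $P_\xi$ and its zeros depend continuously on $\xi$.

*Step 2: the choice of $\xi$.* If $k=0$ there is nothing to choose. Otherwise, map $\xi\in J$ to the vector whose $i$th entry is the point of $J_i$ nearest to

$$\xi_i+\sum_{l=1}^N\operatorname{dist}(u_l,\mathbb R\setminus I_i)\,(u_l-\xi_i).$$

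This is a continuous map of $J$ into itself, so it has a fixed point by Brouwer's theorem. We fix such a point and drop the subscript $\xi$. Only a zero lying in $I_i$ contributes to the sum, and there is at most one. The fixed point therefore has the following property:

$$\text{if } u_l\in I_i,\ \text{ then } \xi_i \text{ is the point of } J_i \text{ nearest to } u_l. \tag{16}$$

In particular, a zero of $P$ in $J_i$ equals $\xi_i$. Since $\eta_i$ and $\xi_i$ both lie in $J_i$, no zero of $P$ lies strictly between them. Thus $W(u_l)\ge0$ for all $l$.

*Step 3: the zeros of $H_s$.* Let $0<s<1$ and $H_s=P^2-sM^2W$. Then

$$H_s(a_l)=(1-s)M^2W(a_l)>0,\qquad H_s(u_l)=-sM^2W(u_l)\le0 .$$

So $H_s$ has two zeros $\zeta_l^-\le u_l\le\zeta_l^+$ in $(a_{l-1},a_l)$, counted with multiplicity. As $\deg H_s\le2N$, these are all of its zeros. They lie to the left of $a_N$, so the leading coefficient $1-sM^2$ is positive. Letting $s\to1$ gives $M\le1$, and Lemma 2 applies.

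*Step 4: the estimate of $G[H_s]$.* We discard the finitely many $s$ for which $H_s$ vanishes at a point of the finite set $Y\setminus K$. For the other $s$, only zeros in cells contribute to $G[H_s]$. Each cell $I$ contains at most two zeros, so it contributes at most $2g_I$.

Suppose that an occupied cell $I_i$ contains two zeros. They are $\zeta_l^\pm$ for a single $l$, so $u_l\in I_i$ and (16) applies.

- If $u_l\in J_i$, then $u_l=\xi_i$ is a common zero of $P$ and $W$. Hence it is one of $\zeta_l^\pm$.
- If $u_l$ lies to the right of $J_i$, then $\xi_i$ is the right endpoint of $J_i$, and $\xi_i<u_l\le\zeta_l^+<\xi_i+\varepsilon$.
- If $u_l$ lies to the left of $J_i$, then likewise $\xi_i-\varepsilon<\zeta_l^-<\xi_i$.

In each case one of the two zeros is within $\varepsilon$ of $\xi_i$. Let $\kappa$ be the modulus of continuity of $G$ on the convex hull of $Y$. The cell $I_i$ then contributes at most $g_{I_i}+G(\xi_i)+\kappa(\varepsilon)$, and this is also true if it contains fewer than two zeros. Consequently

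$$G[H_s]\le2\sum_{I\ \mathrm{empty}}g_I+\sum_{i\le k}\bigl(g_{I_i}+G(\xi_i)\bigr)+k\,\kappa(\varepsilon).$$

On the other hand,

$$G[W]=2j\,g(\infty)+\sum_{i\le k}\bigl(G(\eta_i)+G(\xi_i)\bigr). \tag{17}$$

The terms $G(\xi_i)$ cancel in Lemma 2, and we obtain

$$\operatorname{arccosh}(1/M)\ge j\,g(\infty)-D_m-\tfrac12k\,\kappa(\varepsilon).$$

*Step 5: conclusion.* The support of $\nu$ lies in $Y$, where $P^2\le M^2y^{2j}\Theta_0\Xi$. By (3),

$$\|r_{m+j}\|^2\le\int\frac{P^2}{y^{2j}\Theta_0^2}\,d\nu\le M^2\int\frac{\Xi}{\Theta_0}\,d\nu=M^2\|r_m\|^2 .$$

Letting $\varepsilon\to0$ proves (13). If $j\,g(\infty)\ge D_m$, then (14) follows from $\cosh u\ge e^u/2$. Otherwise it follows from $\|r_{m+j}\|\le\|r_m\|$. $\square$

The constant can be read without reference to cells. By (15), $G$ is strictly concave on each bounded component of $\mathbb R\setminus K$, and it increases outward on the two unbounded ones. Assign to each point of $Y\setminus K$ an adjacent cell on which $G$ decreases away from that point. Exactly one cell is left over in each bounded component of $\mathbb R\setminus K$, and its closure contains the maximum point of $G$ on that component. Hence

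$$\sum_Ig_I=\tau+\sum_{\lambda\in\Lambda_m}g(\lambda). \tag{18}$$

Replacing the factor $\frac12$ in (12) by $1$ now gives

$$D_m\le\tau+\sum_{\lambda\in\Lambda}g(\lambda)-\sum_{i=1}^mg(\theta_i). \tag{19}$$

By (13), MINRES follows the rate of $\Sigma$ with a delay of at most $D_m/g(\infty)$ steps. In (19), each eigenvalue outside $\Sigma$ adds to the bound on this delay, and each harmonic Ritz value outside $\Sigma$ subtracts from it. This is so whether they are close to zero or far from it, and whether or not their numbers agree.

The next result compares (14) with (8) in the standard situation, where the numbers do agree.

**Corollary 1.** *Let $S=\Lambda\setminus\Sigma=\{\lambda_1,\dots,\lambda_\ell\}$. Suppose that the component of $\overline{\mathbb R}\setminus\Sigma$ containing $0$ contains $S$ and $\ell$ harmonic Ritz values $\theta_1,\dots,\theta_\ell$. Then*

$$D_m\le\tau+\frac12\sum_{i=1}^\ell\bigl(g(\lambda_i)-g(\theta_i)\bigr). \tag{20}$$

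*(a) If both endpoints of that component are eigenvalues, then $e^{D_m}\le e^\tau\sqrt{F_m}$, and the right side of (14) is at most the right side of (8).*

*(b) If $\Sigma=[-d,-c]\cup[c,d]$, then for all $j\geq0$,*

$$\|r_{m+j}\|\le\frac{4d}{d-c}\left(\prod_{i=1}^\ell\frac{\theta_i}{\lambda_i}\right)^{1/2}\left(\frac{d-c}{d+c}\right)^{j/2}\|r_m\| .$$

*Proof.* Apply (4) with $[\alpha,\beta]$ the convex hull of $K$. The $\ell$ cells outside $[\alpha,\beta]$ are occupied, and the one containing $\eta_i$ has $g_I=g(\lambda_i)$. The other cells contribute at most $\tau$. This proves (20).

(a) By (15), the sum in (20) equals $\int\psi\,d\omega$, where $\psi(y)=\sum_i\log\frac{y-y_i}{y-\eta_i}$. On $[\alpha,\beta]$ we have

$$\psi''(y)=\sum_i\bigl((y-\eta_i)^{-2}-(y-y_i)^{-2}\bigr)\ge0 .$$

Hence $\psi\le\max\{\psi(\alpha),\psi(\beta)\}\le\log F_m$ there, which gives the first claim. The second follows from (11).

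(b) The function $h$ in (5) is even and decreases on $[0,c]$. By (4), the product of the ratios $h(\lambda_i)/h(\theta_i)$ over the positive $\lambda_i$ is at most $h(0)/h(c)=2d/\sqrt{d^2-c^2}$. The same holds for the negative $\lambda_i$. Thus (5) and (20) give $e^{D_m}\le\frac{2d}{d-c}\prod_i(\theta_i/\lambda_i)^{1/2}$. $\square$

In (b), the differences $\theta_i-\lambda$ in the denominator of $F_m$ have disappeared. The ratios $\theta_i/\lambda_i$ enter through their square roots, and the remaining constant does not depend on $\ell$.

Like (8), Theorem 2 describes the remaining spectrum only through $\Sigma$. It therefore does not imply (7) for each individual right-hand side; that is the role of Theorem 1.

Both theorems also apply to CG. If $A$ is positive definite, CG has the same residual polynomials as MINRES started from $A^{-1/2}r_0$. The statements thus hold for the energy norm of the CG error, with Ritz values in place of harmonic Ritz values.

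## 6 Sharpness of the separation-free bound

Fix $\Sigma$ and a finite set $S$ of nonzero real numbers outside $\Sigma$, and form the cells of $\Sigma\cup S$. Fix distinct points $\theta_1,\dots,\theta_m\in\overline{\mathbb R}$, $m\ge0$. We require that each lie in the interior of $\Sigma$ or in a cell, and that no cell contain two of them. Let $D$ be the number (12) formed from these data.

**Theorem 3.** *Let $w_j$ be the supremum of $\|r_{m+j}\|/\|r_m\|$ over all symmetric matrices of any order with $\Lambda\setminus\Sigma=S$, and all $r_0$ for which $r_m\ne0$ and the harmonic Ritz values at step $m$ are $\theta_1,\dots,\theta_m$. Such problems exist, and*

$$2e^{D-\tau}\le\liminf_{j\to\infty}\frac{w_j}{\rho^{\,j}}\le\limsup_{j\to\infty}\frac{w_j}{\rho^{\,j}}\le2e^{D}. \tag{21}$$

*In particular, $w_j\sim2e^D\rho^{\,j}$ if $\Sigma$ is an interval.*

*Proof.* The upper bound is (14). For the lower bound, let $X$ be the set of reciprocals of $S$, and let $Y=K\cup X$. Number the points $\eta_i=1/\theta_i$ so that $\eta_i$ lies in a cell $I_i$ for $i\le k$, and in $K$ for $i>k$. Put $\Theta=\prod_{i\le m}(y-\eta_i)$ and $\Theta_0=\prod_{i\le k}(y-\eta_i)$.

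*Step 1: duality.* Fix $j\ge1$. We show that for every $M>w_j$ there are points $\xi_i\in I_i$ and a real monic $P$ of degree $k+j$ such that

$$P^2\le M^2W\ \text{ on } Y,\qquad W=y^{2j}\,\Theta_0\prod_{i\le k}(y-\xi_i). \tag{22}$$

For small $\varepsilon>0$, let $Y_\varepsilon$ be $Y$ with the intervals $(\eta_i-\varepsilon,\eta_i+\varepsilon)$, $i>k$, removed. Each zero of $\Theta$ then lies in its own bounded component of $\mathbb R\setminus Y_\varepsilon$. For real polynomials $Q$ and $L$, with $Q$ monic of degree $m+j$ and $\deg L<m$, put

$$U_{Q,L}=\frac{Q^2}{y^{2j}\Theta^2}+\frac L\Theta .$$

The integral $\int U_{Q,L}\,d\nu$ is continuous and convex in $(Q,L)$. It is continuous and affine in $\nu$ on the weak-$*$ compact convex set of probability measures on $Y_\varepsilon$. The minimax theorem [20] gives

$$V:=\inf_{Q,L}\max_{Y_\varepsilon}U_{Q,L}=\max_\nu\inf_{Q,L}\int U_{Q,L}\,d\nu .$$

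We have $V\ge0$. Indeed, if $L/\Theta$ were negative throughout $Y_\varepsilon$, then $L$ would be a nonzero polynomial with $m$ zeros.

A maximizing $\nu$ must therefore satisfy (2), since otherwise the inner infimum is $-\infty$. The functions $U_{Q,L}$ span a finite-dimensional space, so by Carathéodory's theorem $\nu$ may be taken finitely supported.

By Lemma 1(d), $\nu$ comes from a problem with the prescribed harmonic Ritz values. We append any missing points of $S$ as eigenvalues with $\gamma_\lambda=0$. The result is a problem of the required kind, and Lemma 1(c) gives $V=\|r_{m+j}\|^2/\|r_m\|^2\le w_j^2$.

Now choose $M'$ with $w_j<M'<M$, and choose $Q_\varepsilon,L_\varepsilon$ with $U_{Q_\varepsilon,L_\varepsilon}<M'^2$ on $Y_\varepsilon$. With the monic polynomial $\Xi_\varepsilon=\Theta-L_\varepsilon/M'^2$, this reads

$$Q_\varepsilon^2<M'^2y^{2j}\,\Theta\,\Xi_\varepsilon\quad\text{on }Y_\varepsilon .$$

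Hence $\Xi_\varepsilon$ has exactly one zero in each component of $\mathbb R\setminus Y_\varepsilon$ that contains a zero of $\Theta$. It follows that $\Xi_\varepsilon$, and then $Q_\varepsilon$, remain bounded as $\varepsilon\to0$. We pass to a convergent subsequence.

The limits satisfy the corresponding weak inequality on all of $Y$. The limit of $\Xi_\varepsilon$ vanishes at $\eta_i$ for $i>k$, and therefore so does the limit of $Q_\varepsilon$. Cancelling these factors gives

$$P^2\le M'^2y^{2j}\,\Theta_0\,\Xi'\quad\text{on }Y,$$

with $P$ and $\Xi'$ monic of degrees $k+j$ and $k$.

Finally, let $\Xi=\bigl(M'^2\,\Xi'+(M^2-M'^2)\Theta_0\bigr)/M^2$. This polynomial is monic and satisfies $\Theta_0\Xi>0$ on $Y$, so it has one zero $\xi_i$ in each $I_i$. This proves (22).

*Step 2: zeros near the points of $X$.* We apply (22) with $M=M_j=w_j+\rho^{2j}$. By (14), $M_j=O(\rho^{\,j})$, so $M_j<1$ for large $j$. Let $R=P^2/(M_j^2W)$, so that $0\le R\le1$ on $Y$.

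Let $\mathcal G(z,\zeta)$ be the Green's function of $\Omega=\overline{\mathbb C}\setminus K$ with pole $\zeta$, set to zero for $\zeta\in K$. Define $b_j$ on $\Omega$ by

$$\log|R(z)|=\sum_{W(\zeta)=0}\mathcal G(z,\zeta)-2\sum_{P(\zeta)=0}\mathcal G(z,\zeta)-b_j(z), \tag{23}$$

with zeros counted with multiplicity. The singularities cancel, so $b_j$ is harmonic in $\Omega$. Since $|R|\le1$ on $K$, the minimum principle gives $b_j\ge0$. Evaluating (23) at infinity and using (17), we find

$$b_j(\infty)+2G[P]=G[W]+2\log M_j\le C, \tag{24}$$

with $C$ independent of $j$.

Take $\delta>0$ so small that the closed discs of radius $2\delta$ about the points of $X$ are disjoint and avoid $K\cup\{0\}$. Fix $x\in X$, and let $B$ be the closed disc of radius $\delta$ about $x$.

Since $G$ has a positive minimum on $B$, (24) bounds the number of zeros of $P$ in $B$ by an integer $n_0$ independent of $j$. Hence there is a circle $\Gamma_j$ about $x$, with radius in $[\delta/2,\delta]$, whose distance from every zero of $P$ is at least $\delta'=\delta/(4n_0+4)$.

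There is a constant $C'$ such that

$$\mathcal G(z,\zeta)\le C'G(\zeta)\qquad\text{for } z\in B,\ |\zeta-z|\ge\delta' .$$

Indeed, this holds for $|\zeta-z|=\delta'$ by compactness. It extends to the other $\zeta$ by the maximum principle, because both sides vanish on $K$. Moreover, $b_j$ is bounded on $B$ uniformly in $j$, by (24) and Harnack's inequality.

As $W$ has a zero of order at least $2j$ at $0$, (23) and (24) now yield

$$\log|R(z)|\ge2j\min_B\mathcal G(\cdot,0)-O(1),\qquad z\in\Gamma_j .$$

For large $j$ we therefore have $|P^2|>M_j^2|W|$ on $\Gamma_j$.

If $P$ had no zero inside $\Gamma_j$, the maximum principle for $1/R$ would give $R(x)>1$, which is false. So $P^2$ has at least two zeros inside $\Gamma_j$. By Rouché's theorem, so does $H_s=P^2-sM_j^2W$, for every $s\in(0,1)$.

*Step 3: conclusion.* We combine Lemma 2, (17), Step 2 and the inequality $G(\xi_i)\le g_{I_i}$. For large $j$,

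$$\operatorname{arccosh}\frac1{M_j}-j\,g(\infty)\le\frac12\sum_{i\le k}\bigl(G(\eta_i)+g_{I_i}\bigr)-\sum_{x\in X}\ \min_{|z-x|\le\delta}G(z).$$

By (12) and (18), the right side tends to $\tau-D$ as $\delta\to0$. Since $\operatorname{arccosh}(1/M_j)=\log(2/M_j)+o(1)$ and $M_j-w_j=o(\rho^{\,j})$, the lower bound in (21) follows. $\square$

For several intervals, the factor $e^\tau$ between the two sides of (21) cannot be removed in general. Take $\Sigma=[-d,-c]\cup[c,d]$, $S=\emptyset$ and $m=0$, so that $D=\tau$. By (22), $w_j=E_j(\Sigma)$. The extremal polynomial is even, and the substitution $t\mapsto t^2$ gives $E_j(\Sigma)=1/\cosh(2\lfloor j/2\rfloor g(\infty))$. The lower bound in (21) is thus attained along even $j$, and the upper bound along odd $j$.

We close with two examples based on the spectra used in [19]. The numbers are evaluations of (5), with $\Sigma=[-10,-1]\cup[1,10]$ and $\rho=\sqrt{9/11}$.

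*Example 1.* Let $\lambda_1=-10^{-3}$ be the only eigenvalue outside $\Sigma$, and let $-1$ be an eigenvalue. Suppose that a harmonic Ritz value $\theta$ lies in $(-1,\lambda_1)$. Then $F_m=999\,|\theta|/(1-|\theta|)$.

Write (8) and (14) as multiples of $2e^\tau\rho^{\,j}\|r_m\|$. By (11), the multiplier in (8) lies between $\sqrt{F_m}$ and $F_m$. By (20), the multiplier in (14) is at most the quantity in the last row of the table.

| $\theta$ | $-0.999$ | $-0.9$ | $-0.1$ | $-0.002$ |
|---|---|---|---|---|
| $F_m$ | $998001$ | $8991$ | $111$ | $2.00$ |
| $\sqrt{F_m}$ | $999$ | $94.8$ | $10.5$ | $1.41$ |
| $e^{(g(\lambda_1)-g(\theta))/2}$ | $43.8$ | $35.5$ | $10.0$ | $1.41$ |

As $\theta\to-1$, the multiplier in (8) is unbounded, whereas the one in (14) stays below $45$.

*Example 2.* Let the eigenvalues outside $\Sigma$ be $-0.1$, $-0.2$ and $-0.3$. To obtain the rate $\rho$ from (8), one must control three harmonic Ritz values and their distances from the rest of the spectrum. Suppose we know only that one harmonic Ritz value lies in $(-0.2,-0.1)$. Then (12) gives

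$$D_m\le\tau+g(-0.3)+g(-0.2)+\tfrac12\bigl(g(-0.1)-g(-0.2)\bigr).$$

Hence $\|r_{m+j}\|\le205\,(9/11)^{j/2}\|r_m\|$ for all $j$, wherever the other harmonic Ritz values are. With no information on the harmonic Ritz values, the constant in (14) is about $2886$.

## References

1. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.
2. B. Beckermann and T. Helart. On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871, 2017.
3. B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM Journal on Numerical Analysis*, 39:300–329, 2001.
4. Z.-H. Cao. A note on the convergence behavior of GMRES. *Applied Numerical Mathematics*, 25:13–20, 1997.
5. E. Carson, J. Liesen, and Z. Strakoš. Towards understanding CG and GMRES through examples. arXiv:2211.00953, 2022.
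6. E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, New York, 1966.
7. J. S. Christiansen, B. Simon, and M. Zinchenko. Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669, 2020.
8. J. S. Christiansen, B. Simon, and M. Zinchenko. Bounds for weighted Chebyshev and residual polynomials on subsets of $\mathbb R$. arXiv:2502.11424, 2025.
9. T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40:547–578, 1998.
10. R. Dukes and M. Zinchenko. Widom factors for Chebyshev and residual polynomials on semi-regular subsets of $\mathbb R$. arXiv:2608.09884, 2026.
11. B. Eichinger, M. Lukić, and G. Young. Asymptotics of Chebyshev rational functions with respect to subsets of the real line. arXiv:2101.01744, 2021.
12. A. Jennings. Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method. *Journal of the Institute of Mathematics and its Applications*, 20:61–72, 1977.
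13. R. B. Morgan. Computing interior eigenvalues of large matrices. *Linear Algebra and its Applications*, 154–156:289–309, 1991.
14. C. C. Paige, B. N. Parlett, and H. A. van der Vorst. Approximate solutions and eigenvalue bounds from Krylov subspaces. *Numerical Linear Algebra with Applications*, 2:115–134, 1995.
15. C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM Journal on Numerical Analysis*, 12:617–629, 1975.
16. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, Cambridge, 1995.
17. C. E. Schaerer, D. B. Szyld, and P. J. Torres. A posteriori superlinear convergence bounds for block conjugate gradient. *Electronic Transactions on Numerical Analysis*, 58:115–135, 2023.
18. V. Simoncini and D. B. Szyld. On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods. *SIAM Review*, 47:247–272, 2005.
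19. V. Simoncini and D. B. Szyld. On the superlinear convergence of MINRES. In *Numerical Mathematics and Advanced Applications 2011*. Springer, Berlin, 2013.
20. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.
21. G. L. G. Sleijpen and A. van der Sluis. Further results on the convergence behavior of conjugate-gradients and Ritz values. *Linear Algebra and its Applications*, 246:233–278, 1996.
22. A. van der Sluis and H. A. van der Vorst. The rate of convergence of conjugate gradients. *Numerische Mathematik*, 48:543–560, 1986.
23. H. A. van der Vorst and C. Vuik. The superlinear convergence behaviour of GMRES. *Journal of Computational and Applied Mathematics*, 48:327–341, 1993.
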